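\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb,float}
\usepackage[authoryear,round]{natbib}

\floatstyle{ruled}
\newfloat{algorithm}{htbp}{loa}
\floatname{algorithm}{Algorithm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\prox}{prox}

\begin{document}

\title{The Accelerated Rate of Point-SAGA\\ from One Subgradient Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Defazio's convergence theorem for
Point-SAGA, with the original Lyapunov function, step size and rate. Earlier
proofs go through cocoercivity or conjugate duality. Ours applies the
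definition of a subgradient once, expands a square and takes an expectation.
It needs only that each term is convex and lies between two quadratics touching
it at the solution, so it also covers some non-smooth problems. On this larger
class the single step bound is attained.
\end{abstract}

\section*{Introduction}

Point-SAGA \citep{defazio} minimizes an average of convex functions on
$\mathbb{R}^d$,
\[
f(x)=\frac1n\sum_{i=1}^n f_i(x),
\]
at a cost of one proximal operator evaluation per step. If every $f_i$ is
$L$-smooth and $\mu$-strongly convex, the number of steps it needs grows with
the square root of the condition number $L/\mu$. This acceleration follows from
a single step Lyapunov bound, Theorem~5 of \citet{defazio}.

The simplest existing analysis that we know of is due to \citet{condat}. It
quotes a strengthened form of cocoercivity, which is a consequence of curvature
bounds holding at every point. In this work we show that curvature bounds at the
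solution alone are enough. The quoted result can then be replaced by a one-line
argument, and the constants that come out of that line are exactly those of
Defazio's theorem.

\section{Algorithm}

The method is recalled in Algorithm~\ref{alg}, where
\[
\prox_i^\gamma(z)=\arg\min_y\Bigl\{\gamma f_i(y)+\tfrac12\norm{y-z}^2\Bigr\}.
\]

\begin{algorithm}
Given a step size $\gamma>0$, a point $x^0$ and a table of vectors
$g_1^0,\dots,g_n^0$, repeat for $k=0,1,\dots$:
\begin{enumerate}
\item Draw $j$ uniformly from $\{1,\dots,n\}$, independently of the past.
\item Let $z_j^k=x^k+\gamma\bigl[g_j^k-\frac1n\sum_{i}g_i^k\bigr]$ and
$x^{k+1}=\prox_j^\gamma(z_j^k)$.
\item Let $g_j^{k+1}=(z_j^k-x^{k+1})/\gamma$, and $g_i^{k+1}=g_i^k$ for
$i\ne j$.
\end{enumerate}
\caption{\label{alg}Point-SAGA \citep{defazio}}
\end{algorithm}

By the optimality condition of the minimization in step 2, the new table entry
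$g_j^{k+1}$ is a subgradient of $f_j$ at $x^{k+1}$. Defazio's step size is
\begin{equation}\label{eq:gamma}
\gamma=\frac{\sqrt{(n-1)^2+4n\frac L\mu}}{2Ln}-\frac{1-\frac1n}{2L},
\quad\text{the positive root of}\quad
n\gamma^2+(n-1)\frac\gamma L=\frac1{\mu L}.
\end{equation}
We will use only the quadratic equation.

\section{Relation to other approaches}

To compare the proofs, fix a smooth strongly convex term $f_i$, the solution
$x^*$ and a point $x$. Write $u=x-x^*$ and $w=f_i'(x)-f_i'(x^*)$. Each proof
rests on a lower bound for $\ip uw$.

\citet{defazio} uses two bounds on the proximal operator, equivalent to
$\ip uw\ge\mu\norm u^2$ (strong monotonicity) and $\ip uw\ge\frac1L\norm w^2$
(cocoercivity). He derives the second from the Moreau decomposition and the
strong convexity of the conjugate of $f_i$. The two are then combined by
splitting inner products, with the help of a technical lemma.

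\citet{condat} avoid the splitting by expanding $\norm{u+\gamma w}^2$. For the
cross term they quote
\begin{equation}\label{eq:strong}
\ip uw\ge\frac{\mu L}{L+\mu}\norm u^2+\frac1{L+\mu}\norm w^2
\end{equation}
from \citet[Lemma~3.11]{bubeck}. The textbook proof of \eqref{eq:strong} has
several stages. One passes to $f_i-\frac\mu2\norm\cdot^2$ and checks its
curvature bounds. One then evaluates this function at two auxiliary points, adds
the resulting inequalities to get cocoercivity, and finally undoes the shift.
Their conclusion concerns a differently weighted Lyapunov function, and its
factor is the larger of two ratios.

We take the expansion of the square from \citet{condat}, and the variance
computation is common to both earlier proofs. What we remove is
\eqref{eq:strong} and its derivation. We evaluate the function at one auxiliary
point, with no quadratic shift, and get
$2\ip uw\ge\mu\norm u^2+\frac1L\norm w^2$. This is weaker than
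\eqref{eq:strong}, but it produces the two weights of Defazio's Lyapunov
function in the right proportion. That function can therefore be bounded as a
whole, before any expectation is taken, and no separate rates for the iterate
and the table have to be compared. The example in Appendix~\ref{app:tight}
confirms that the earlier tools are not being used implicitly: our proof applies
to it, although strong monotonicity, cocoercivity and \eqref{eq:strong} all
fail. For smooth strongly convex terms, \eqref{eq:strong} does give Condat and
Richt\'arik a better factor than Defazio's, and they also treat minibatches and
arbitrary step sizes. We do not reprove those refinements.

The choice of auxiliary point is classical. \citet[Theorem~2.6]{goujaud} show
that the resulting inequality needs only convexity and a quadratic upper bound
at the minimizer, and \citet{guille} study such upper and lower quadratic growth
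conditions. Our contribution is the observation that this inequality, applied to
the sampled term with its tangent at $x^*$ subtracted, suffices for the whole
theorem.

\subsection*{Extensions of Point-SAGA}

Other work changes the method or the setting. \citet{luo} treat saddle point
problems, \citet{zhou} obtain a faster variant from a shifted objective,
\citet{sadiev} consider monotone inclusions under a similarity assumption, and
\citet{smpm} allow composite objectives and arbitrary sampling.

\section{Theory}

\subsection{Proximal operator bound}

A proximal step splits its input as $u+\gamma w$, where $u$ is the output and
$w$ is a subgradient there. The following lemma bounds both parts at once.

\begin{lem}\label{lem}
Suppose $\frac\mu2\norm y^2\le h(y)\le\frac L2\norm y^2$ for all
$y\in\mathbb{R}^d$, where $0<\mu\le L$. If $w$ is a subgradient of $h$ at $u$
and $\gamma>0$, then
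\[
(1+\mu\gamma)\norm u^2+\Bigl(\gamma^2+\frac\gamma L\Bigr)\norm w^2
\le\norm{u+\gamma w}^2.
\]
\end{lem}

\begin{proof}
The subgradient inequality at the point $w/L$ gives
\[
\frac1{2L}\norm w^2\;\ge\;h(w/L)\;\ge\;h(u)+\ip w{w/L-u}
\;\ge\;\frac\mu2\norm u^2+\frac1L\norm w^2-\ip uw .
\]
So $2\ip uw\ge\mu\norm u^2+\frac1L\norm w^2$. Multiply by $\gamma$ and add
$\norm u^2+\gamma^2\norm w^2$.
\end{proof}

\subsection{Notation}

Let $x^*$ minimize $f$, and let $g_i^*$ be subgradients of the $f_i$ at $x^*$
with $\sum_i g_i^*=0$. For smooth terms, $g_i^*=f_i'(x^*)$. We measure
everything from the solution:
\[
u^k=x^k-x^*,\qquad w_i^k=g_i^k-g_i^*,\qquad
h_i(y)=f_i(x^*+y)-f_i(x^*)-\ip{g_i^*}y .
\]
Let $E_j$ denote expectation over $j$, conditional on $x^k$ and the table at
step $k$, and let $E$ denote total expectation. In this notation $w_j^{k+1}$ is
a subgradient of $h_j$ at $u^{k+1}$. Subtracting $x^*+\gamma g_j^*$ from both
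sides of $x^{k+1}+\gamma g_j^{k+1}=z_j^k$, and using $E_jg_j^*=0$, gives
\begin{equation}\label{eq:step}
u^{k+1}+\gamma w_j^{k+1}=u^k+\gamma\bigl(w_j^k-E_jw_j^k\bigr).
\end{equation}

If $f_i$ is $\mu$-strongly convex and $L$-smooth, then
\begin{equation}\label{eq:quad}
\frac\mu2\norm y^2\le h_i(y)\le\frac L2\norm y^2
\qquad\text{for all }y\in\mathbb{R}^d.
\end{equation}
The lower bound is the definition of strong convexity at $x^*$. The upper bound
holds because
$h_i(y)=\int_0^1\ip{f_i'(x^*+ty)-f_i'(x^*)}y\,dt\le\int_0^1Lt\norm y^2dt$.

\subsection{Main result}

\begin{thm}\label{thm:main}
\textbf{(Single step Lyapunov descent)} Let $0<\mu\le L$. Suppose each
$f_i:\mathbb{R}^d\to\mathbb{R}$ is $L$-smooth and $\mu$-strongly convex or, more
generally, is convex and satisfies \eqref{eq:quad}. Let $c=1/(\mu L)$ and
\[
T^k=\frac cn\sum_{i=1}^n\norm{g_i^k-g_i^*}^2+\norm{x^k-x^*}^2 .
\]
Then with the step size \eqref{eq:gamma}, for any $x^k$ and any table,
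\[
E_j\bigl[T^{k+1}\bigr]\le(1-\kappa)\,T^k,
\qquad\kappa=\frac{\mu\gamma}{1+\mu\gamma}.
\]
\end{thm}

\begin{proof}
Put $\beta=\gamma^2+\gamma/L$. Equation \eqref{eq:gamma} says that
$\gamma^2+(n-1)\beta=c$. Adding $\gamma/L=\mu\gamma c$ to it gives
$n\beta=(1+\mu\gamma)c$. So for every $j$, by Lemma~\ref{lem} and
\eqref{eq:step},
\begin{align*}
(1+\mu\gamma)\,T^{k+1}
&=(1+\mu\gamma)\norm{u^{k+1}}^2+\beta\norm{w_j^{k+1}}^2
  +\beta\sum_{i\ne j}\norm{w_i^k}^2\\
&\le\norm{u^k+\gamma\bigl(w_j^k-E_jw_j^k\bigr)}^2
  +\beta\sum_{i\ne j}\norm{w_i^k}^2 .
\end{align*}
Now average over $j$. The vector $w_j^k-E_jw_j^k$ has mean zero and mean square
at most $E_j\Vert w_j^k\Vert^2$, and the sum over $i\ne j$ has mean
$(n-1)E_j\Vert w_j^k\Vert^2$. Hence
\[
(1+\mu\gamma)\,E_j\bigl[T^{k+1}\bigr]
\le\norm{u^k}^2+\bigl(\gamma^2+(n-1)\beta\bigr)E_j\norm{w_j^k}^2=T^k.
\qedhere
\]
\end{proof}

The smooth strongly convex case with $\mu<L$ is Theorem~5 of \citet{defazio},
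who credits the Lyapunov function to \citet{hofmann}. Its proof is now complete.
For reference we also recover the two convergence rates of that paper, with
proofs in Appendix~\ref{app:proofs}.

\begin{cor}\label{cor:smooth}
\textbf{(Smooth case)} Suppose each $f_i$ is $L$-smooth and $\mu$-strongly
convex, and $g_i^0=f_i'(x^0)$. With the constants of Theorem~\ref{thm:main},
\[
E\norm{x^k-x^*}^2\le(1-\kappa)^k\,\frac{\mu+L}\mu\norm{x^0-x^*}^2,
\qquad\text{and}\qquad\frac1\kappa\le n+\sqrt{\frac{nL}\mu}.
\]
\end{cor}

\begin{thm}\label{thm:nonsmooth}
\textbf{(Non-smooth case)} Let each $f_i:\mathbb{R}^d\to\mathbb{R}$ be
$\mu$-strongly convex, and let $B,R>0$ satisfy $\norm{g_i^0-g_i^*}\le B$ for all
$i$ and $\norm{x^0-x^*}\le R$. With $\gamma=R/(B\sqrt n)$, the average
$\bar x^k=\frac1k\sum_{t=1}^kx^t$ satisfies
\[
E\norm{\bar x^k-x^*}^2\le\frac{2\sqrt n\,RB}{\mu k}.
\]
\end{thm}

The corresponding bound in \citet{defazio} is larger by a factor $1+\mu\gamma$.
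Finally, under \eqref{eq:quad} the factor in Theorem~\ref{thm:main} cannot be
lowered, as we show in Appendix~\ref{app:tight}. This is a statement about one
step of this Lyapunov function, and not about the asymptotic rate.

\begin{prop}\label{prop:tight}
\textbf{(Equality case)} For every $n\ge1$ and $0<\mu<L$, there are convex terms
satisfying \eqref{eq:quad} and a starting state such that, with the step size
\eqref{eq:gamma}, $T^1=(1-\kappa)T^0>0$ for every choice of $j$.
\end{prop}

\appendix

\section{Proofs of the convergence rates}\label{app:proofs}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
Taking total expectations in Theorem~\ref{thm:main} and iterating gives
$E\norm{u^k}^2\le E[T^k]\le(1-\kappa)^kT^0$. Since
$\norm{w_i^0}\le L\norm{u^0}$, we have $T^0\le(1+L/\mu)\norm{u^0}^2$.

The quadratic equation in \eqref{eq:gamma} gives both
$1/(\mu\gamma)=nL\gamma+n-1$ and $n\gamma^2\le1/(\mu L)$. Therefore
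$1/\kappa=n+nL\gamma\le n+\sqrt{nL/\mu}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonsmooth}]
The lower bound in \eqref{eq:quad} still holds, and $h_j(0)=0$. If $w$ is a
subgradient of $h_j$ at $u$, the subgradient inequality at the point $0$ gives
$\ip uw\ge h_j(u)\ge\frac\mu2\norm u^2$. So the conclusion of Lemma~\ref{lem}
holds with $1/L$ replaced by $0$. Put
$V^k=\norm{u^k}^2+\gamma^2\sum_i\norm{w_i^k}^2$. By \eqref{eq:step},
\[
\mu\gamma\norm{u^{k+1}}^2+V^{k+1}
\le\norm{u^k+\gamma\bigl(w_j^k-E_jw_j^k\bigr)}^2
+\gamma^2\sum_{i\ne j}\norm{w_i^k}^2 .
\]
As in the main proof, the average of the right side over $j$ is at most
$\norm{u^k}^2+n\gamma^2E_j\Vert w_j^k\Vert^2=V^k$. Taking total expectations and
summing over the steps,
\[
\mu\gamma\sum_{t=1}^kE\norm{u^t}^2\le V^0\le R^2+n\gamma^2B^2=2R^2 .
\]
Jensen's inequality now gives
$E\norm{\bar x^k-x^*}^2\le2R^2/(\mu\gamma k)=2\sqrt n\,RB/(\mu k)$.
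\end{proof}

\section{An equality case}\label{app:tight}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Take $d=1$ and let every $f_i$ be the convex function
\[
h(y)=\max\Bigl\{\frac\mu2y^2,\;y-\frac1{2L}\Bigr\}.
\]
Since $y-\frac1{2L}\le\frac L2y^2$, condition \eqref{eq:quad} holds with $x^*=0$
and $g_i^*=0$. The two pieces meet at the roots
$p_\pm=\bigl(1\pm\sqrt{1-\mu/L}\bigr)/\mu$ of $\mu p^2+1/L=2p$, and $1$ is a
subgradient of $h$ at both. Let $p$ be either root, and start from
$x^0=p+\gamma$ with all $g_i^0=0$. Whichever $j$ is drawn, $x^1=p$ and
$g_j^1=1$. Using $(1+\mu\gamma)c/n=\gamma^2+\gamma/L$,
\[
(1+\mu\gamma)\,T^1=(1+\mu\gamma)p^2+\gamma^2+\frac\gamma L=(p+\gamma)^2=T^0.
\qedhere
\]
\end{proof}

The inequalities behind the earlier proofs fail for this function. Take $w=1$.
Strong monotonicity, $uw\ge\mu u^2$, fails at $u=p_+>1/\mu$. Cocoercivity,
$uw\ge w^2/L$, fails at $u=p_-=1/(\mu Lp_+)<1/L$. At either root $u=p$, the
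right side of \eqref{eq:strong} equals $2Lp/(L+\mu)$, which exceeds its left
side $p$.

\end{document}
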